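# One Reduction for the Hardness of Comparing Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract** Hidden Markov models are a standard way of describing probability distributions over strings. Lyngsø and Pedersen showed that the probability of the most likely string of a model and the $L_\infty$-distance between two models are hard to approximate, and that the $L_1$-distance is **NP**-hard to compute. We derive all three results from one model, which generates each cut of a graph with probability proportional to its size. The only hardness result we use is the **NP**-completeness of MaxCut. The proof raises their factors $n^{1/4-\epsilon}$ and $n^{1/2-\epsilon}$ to $2^{n^{1-\epsilon}}$, assuming only $\mathbf P\ne\mathbf{NP}$. As a separate application of the model, we prove their conjecture that comparison under the $L_r$-norm is **NP**-hard whenever $r\ge1$ is not an even integer.

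**Keywords** Hidden Markov Models, Consensus String, Variation Distance, Maximum Cut, NP Hardness

## 1 Introduction

A hidden Markov model produces a random string by walking through a finite set of states and emitting symbols on the way. Such models are widely used in speech recognition and biological sequence analysis. One reason is that dynamic programming finds both the probability of a given string and the most likely walk producing it, see e.g. [14].

Questions about the distribution as a whole are harder. In [11], Lyngsø and Pedersen prove the following.

1. Finding the most likely string, or *consensus string*, of a model with $n$ states is **NP**-hard. For every $\epsilon>0$, its probability has no polynomial time approximation within $n^{1/4-\epsilon}$ unless $\mathbf P=\mathbf{NP}$, and none within $n^{1/2-\epsilon}$ unless $\mathbf{ZPP}=\mathbf{NP}$. This holds for a binary alphabet and without silent states.
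2. The same bounds hold for the $L_\infty$-distance between two models.
3. Computing the $L_1$-distance between two models is **NP**-hard.

They encode the cliques of a graph in a model, recode its alphabet, eliminate its silent states, and apply Håstad's inapproximability theorem [8], which rests on probabilistically checkable proofs. For the $L_1$-distance they compare a series of rescaled models and solve a system of linear equations.

Other routes to parts of this theorem are known. Goodman [7] and Casacuberta and de la Higuera [2] proved the exact consensus problem hard. Factors of the form $2^{n^{1-\epsilon}}$ were obtained for related problems by Park and Darwiche [13] and by Conaty, Mauá and de Campos [3], see also [10]. The closest argument is [3, Theorem 3], on sum-product networks. It mixes seven product distributions for each clause of a 3SAT formula and takes independent copies, and it can be translated to hidden Markov models. For the $L_1$-distance even $\#\mathbf P$-hardness is known, by reductions from counting the words accepted by an automaton [9], subsets with a given product [1], and satisfying assignments [5]. The last of these concerns mixtures of Boolean subcubes, which we also use. The shortest route to statements 1–3 that we can assemble from the literature thus has three parts: the reduction of [3], the end-marker construction of [11, Lemma 4], and a second reduction for $L_1$.

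In this paper we show that one smaller construction does all the work:

> Choose a random edge of a graph, and emit a random cut separating its endpoints.

This takes two chains of states per edge, and the model is binary and free of silent states from the outset. Repeating it gives statement 1. Statements 2 and 3 each follow from one equation comparing it with a sequence of fair coin tosses.

Several of the underlying ideas are borrowed. Hiding a randomly chosen constraint in the state goes back to [12], as noted in [13], and we amplify by independent copies as in [3]. Writing a cut edge as two conjunctions is standard. Rescaling against a uniform distribution is done in [1, 11], and using one variation distance to detect a string above a threshold is done in [9, Theorem 3]. Our contribution is the single short proof in which these ideas all act on the same formula.

Sect. 2 fixes notation. Sect. 3 builds the model and proves statement 1. Sect. 4 proves statements 2 and 3, and then turns to the other $L_r$-norms. Sect. 5 reviews what has been saved.

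## 2 Hidden Markov Models and Cuts

A model $M$ is a finite Markov chain with a start-state and an end-state, neither of which emits anything. In our models there are no other silent states: whenever any other state is entered, it independently emits a symbol drawn from its own distribution on the alphabet $\Sigma$. All probabilities are rationals written in binary. We write $P_M(s)$ for the probability that a run from the start-state to the end-state emits $s\in\Sigma^*$. We take $\Sigma=\{0,1\}$, which covers larger alphabets by leaving symbols unused.

The distances we consider are

$$\|P_M-P_{M'}\|_r=\Big(\sum_s|P_M(s)-P_{M'}(s)|^r\Big)^{1/r},\qquad \|P_M-P_{M'}\|_\infty=\max_s|P_M(s)-P_{M'}(s)|.$$

As in [11], to approximate $p^*$ within a factor $f$ is to return a number $p$ with $p\le p^*\le fp$.

A *row* is a sequence of states, each but the last leading to the next with probability 1. A state is *fair* if it emits 0 and 1 with probability $1/2$ each. The model $U_j$ is a single row of $j$ fair states, so it generates the uniform distribution on $\{0,1\}^j$.

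Let $G$ be a simple graph with nodes $1,\dots,\ell$ and $m$ edges. A string $x\in\{0,1\}^\ell$ *cuts* the edge $\{u,v\}$ if its bits $x(u)$ and $x(v)$ differ. Let $c(x)$ be the number of edges cut by $x$, and let $c^*=\max_x c(x)$. The problem MaxCut is to decide, given $G$ and an integer $k$, whether $c^*>k$. It is **NP**-complete [6]. The answer is no if $k\ge m$. It is yes if $k<m/2$, since a uniformly random string cuts $m/2$ edges on average. We therefore assume throughout that

$$m/2\le k<m,$$

and in particular that $k\ge1$.

## 3 Approximating the Most Likely String

We begin with the model on which all our results are based. Put $\gamma=m2^{\ell-1}$.

| Row | State 1 | State 2 | State 3 |
|:-:|:-:|:-:|:-:|
| $(1,2)$ | 0 | 1 | fair |
| $(2,1)$ | 1 | 0 | fair |
| $(2,3)$ | fair | 0 | 1 |
| $(3,2)$ | fair | 1 | 0 |

**Figure 1.** One layer for the graph with edges $\{1,2\}$ and $\{2,3\}$. The string 010 cuts two edges and can be emitted by two rows, the first and the last.

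**Lemma 1.** *Given $G$ and $t\ge1$, we can construct, in time polynomial in $\ell$ and $t$, a model $M_t$ with $2m\ell t+2$ states that generates only strings of length $\ell t$ and satisfies*

$$P_{M_t}(x_1x_2\cdots x_t)=\prod_{i=1}^t\frac{c(x_i)}{\gamma}\qquad\text{for all }x_1,\dots,x_t\in\{0,1\}^\ell.\tag{1}$$

*Proof.* For each of the $2m$ ordered pairs $(u,v)$ of adjacent nodes, take a row of $\ell$ states in which state $u$ emits 0, state $v$ emits 1, and all others are fair. These rows form a *layer*, see Fig. 1. The model $M_t$ passes through $t$ layers in turn. The start-state leads to the first state of each row of the first layer with probability $1/(2m)$. The last state of every row leads in the same way into the next layer, or to the end-state if no layer remains.

Row $(u,v)$ emits $x$ with probability $2^{2-\ell}$ if $x(u)=0$ and $x(v)=1$, and cannot emit it otherwise. An edge cut by $x$ has exactly one such orientation, and an uncut edge has none. Hence a layer emits $x$ with probability $c(x)2^{2-\ell}/(2m)=c(x)/\gamma$. The layers are independent, which gives (1). □

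**Proposition 1.** *Fix $\epsilon>0$. Unless $\mathbf P=\mathbf{NP}$, no polynomial time algorithm approximates the probability of the most likely string of a model with $n$ states within a factor $2^{n^{1-\epsilon}}$. This holds for acyclic binary models without silent states.*

*Proof.* Given $(G,k)$, run such an algorithm on $M_t$ with $t=(4km\ell)^{\lceil1/\epsilon\rceil}$, which is polynomial in $\ell$. From $t<n\le4m\ell t$ we get $n^{1-\epsilon}<4m\ell t/t^\epsilon\le t/k$. Since $2\le(1+1/k)^k$, the approximation factor satisfies

$$2^{n^{1-\epsilon}}<2^{t/k}\le\Big(\frac{k+1}{k}\Big)^t.\tag{2}$$

By (1), the number being approximated is $(c^*/\gamma)^t$. If $c^*\le k$, the output is at most $(k/\gamma)^t$. If $c^*\ge k+1$, then by (2) the output exceeds $(k/\gamma)^t$. This threshold is a fraction with polynomially many bits, so we have decided MaxCut in polynomial time. □

It is equally hard to find a most likely string, or any string whose probability is within the stated factor of the maximum, because (1) lets us evaluate the string found. To obtain both bounds of statement 1, apply the proposition with $\epsilon=1/2$. Their factors are at most $\sqrt n\le2^{\sqrt n}$, and $\mathbf P=\mathbf{NP}$ implies $\mathbf{ZPP}=\mathbf{NP}$.

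## 4 Comparing a Model with Fair Coins

We now show that comparing two models is hard even when one of them is a uniform model $U_j$. For the $L_\infty$-norm, the model $M_t$ can be used as it stands.

**Corollary 1.** *The bound of Proposition 1 also holds for approximating the $L_\infty$-distance between two models with $n$ states in total.*

*Proof.* The models $M_t$ and $U_{\ell t+1}$ generate strings of different lengths. Some string has probability at least $2^{-\ell t}$ under the first, and none does under the second. Hence

$$\|P_{M_t}-P_{U_{\ell t+1}}\|_\infty=\max_sP_{M_t}(s)=(c^*/\gamma)^t.$$

With $t$ as before, the total $n=2m\ell t+\ell t+5$ still satisfies $t<n\le4m\ell t$. The proof of Proposition 1 therefore applies unchanged. □

For the $L_1$-norm one layer suffices. We scale it so that a cut of size $k$ is exactly as likely as it is under $U_\ell$.

**Proposition 2.** *Computing the $L_1$-distance between two models is **NP**-hard, and so is deciding whether it exceeds a given rational number.*

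*Proof.* Let $N_k$ be $M_1$ with each row entered with probability $1/(4k)$. The remaining probability $1-m/(2k)\ge0$ goes directly from the start-state to the end-state, and so to the empty string. Then $P_{N_k}(x)=2^{-\ell}c(x)/k$ for $x\in\{0,1\}^\ell$.

The pointwise differences between two distributions sum to zero, so their $L_1$-distance is twice the sum of the positive differences. Thus

$$\|P_{N_k}-P_{U_\ell}\|_1=2-\frac mk+\frac{2^{1-\ell}}{k}\sum_{x:\,c(x)>k}\big(c(x)-k\big).\tag{3}$$

This exceeds $2-m/k$ if and only if $c^*>k$. □

Statements 1–3 are now proved. The remainder of the section is an additional application of the same model.

Lyngsø and Pedersen conjectured that the $L_r$-distance is **NP**-hard unless $r$ is an even integer, and observed that it would suffice to solve linear systems with matrix $(|i-j|^r)$ efficiently. Cortes, Mohri and Rastogi [4] proved the conjecture for odd integers. We know of no earlier proof for non-integer $r$. The linear system can again be avoided, because finite differences with a small step isolate one cut size at a time. For $r=1$, such differences appear as the interior rows of the inverse matrix in [11]. As the distance may be irrational, we take computing it to mean finding it within an additive error $2^{-b}$, with $b$ given in unary.

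**Proposition 3.** *Fix a real $r\ge1$ that is not an even integer. Computing the $L_r$-distance between two models is **NP**-hard under Turing reductions.*

*Proof.* The definition of $N_k$ makes sense with any rational $\theta\ge m/2$ in place of $k$. Put $g(y)=|y|^r$ and $F(\theta)=\sum_{x\in\{0,1\}^\ell}g(\theta-c(x))$. Then

$$\|P_{N_\theta}-P_{U_\ell}\|_r^r=\Big(1-\frac m{2\theta}\Big)^r+\frac{F(\theta)}{(2^\ell\theta)^r},\tag{4}$$

so an oracle for the distance lets us evaluate $F$. Let $d=\lfloor r\rfloor+1$, and denote the $d$-th difference with step $h$ by

$$\Delta_hf(y)=\sum_{i=0}^d(-1)^{d-i}\binom di f(y+ih).$$

No polynomial agrees with $g$ on all integers. Indeed, its growth would force $r$ to be its degree, its values at positive integers would force it to be $y^r$, and its value at $-1$ would force $r$ to be even. Hence $\kappa=\Delta_1g(a)\ne0$ for some integer $a$. The numbers $d$, $a$, $\kappa$ and all implied constants below depend only on $r$.

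Let $j$ be an integer with $k<j\le m$, and let $0<h\le1/(2|a|+2d)$. Consider

$$\Delta_hF(j+ah)=\sum_x\Delta_hg\big(j-c(x)+ah\big).$$

The left side uses $F$ only at points within $1/2$ of $j$, where (4) applies. On the right, each $x$ with $c(x)=j$ contributes $\Delta_hg(ah)=\kappa h^r$. For any other $x$, the evaluation points lie in an interval at distance at least $1/2$ from 0. By the mean value theorem for differences, such an $x$ contributes $h^dg^{(d)}(\xi)$ for some $|\xi|\ge1/2$, and this is $O(h^d)$ because $d>r$. Therefore

$$\frac{\Delta_hF(j+ah)}{\kappa h^r}=\big|\{x:c(x)=j\}\big|+O\big(2^\ell h^{d-r}\big).\tag{5}$$

Take $h=2^{-C\ell}$, with the integer constant $C$ large enough that the error term is below $1/4$ in absolute value. Evaluating the left side within $1/4$ and rounding counts the strings with $c(x)=j$. Doing so for $j=k+1,\dots,m$ decides MaxCut.

It remains to check the precision. The distances are at most 2, and the scale factors $(2^\ell\theta)^r$ and $1/|\kappa h^r|$ are $2^{O(\ell)}$. So $O(\ell)$ bits of each distance and each $r$-th power suffice. The powers can be evaluated to this precision in polynomial time from $O(\ell)$ bits of $r$. If $r$ is irrational, the oracle supplies these bits, since two models concentrated on different single strings have distance $2^{1/r}$. □

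## 5 Conclusion

The three hardness results of [11] follow from equation (1) and the **NP**-completeness of MaxCut. Inequality (2) takes the place of Håstad's theorem, and equation (3) takes the place of the series of comparisons and the matrix inversion. Alphabet recoding, removal of silent states and extra symbols are not needed. Compared with the route through [3] and [1, 5, 9], the proof keeps the idea of repetition but uses two rows per constraint instead of seven, and it needs no second gadget or counting problem for the $L_1$-norm.

Little is lost in the approximation factor. An acyclic model with $n$ states has at most $2^n$ paths, so the probability of its most likely run, found by dynamic programming, is within a factor $2^n$ of that of its most likely string (compare [3]). For acyclic models, the exponent $1-\epsilon$ in Proposition 1 therefore cannot be raised to 1.
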